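# Axiomatizing Intuitionistic Grammar Logics Beyond Context-Free Productions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study intuitionistic grammar logics with converse whose frame conditions come from an arbitrary finite set of productions, context-free or not. We isolate a combinatorial property of grammars, *arboreality*. It holds exactly when the path axioms are complete for the first-order semantics of Ewald and Simpson, and exactly when that semantics agrees with the bi-relational one. For reflexive grammars, grammars with converse-free productions, and grammars without context-free productions, we prove a dichotomy: either the path axioms are complete for the first-order semantics, or no finite set of axioms is. It follows that finite axiomatizability is an undecidable property of grammars, and that the two-variable substitution-free fragment of intuitionistic predicate logic is not finitely axiomatizable as a bimodal logic.

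## 1 Introduction

Grammar logics, due to Fariñas del Cerro and Penttonen [4], turn a production $s\to t$ into the axiom $[s]A\supset[t]A$ and the frame condition $R_t\subseteq R_s$. Over classical logic these are Sahlqvist axioms, so completeness does not depend on the shape of the productions. Context-free productions, in which $s$ is one character, express reflexivity, symmetry and transitivity. Density, confluence and the commutation of two relations need longer left sides.

Intuitionistic modal logic has two standard semantics. One uses *bi-relational* models [5,13]. The other, due to Ewald [3] and Simpson [15], reads the modalities as quantifiers of intuitionistic first-order logic. Simpson takes the latter to define the intuitionistic counterpart of a classical modal logic. He showed that for seriality and the familiar Horn conditions the two semantics agree and the expected axioms are complete [15, Thms. 6.2.1 and 8.1.4]. He also observed that the expected axiom does not suffice for confluence [15, Ch. 6]. Lyon [11] axiomatized the bi-relational semantics for all context-free productions with converse and seriality, and later supplied labelled calculi in Simpson's style [12].

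How much of this framework depends on context-freeness? The answer cannot be read off one production at a time: we will see that density gives a logic with no finite axiomatization, while density together with transitivity gives a finitely axiomatizable one. What matters is whether the witnesses demanded by the grammar can always be accommodated by rearranging a tree. We call such grammars *arboreal* and prove the following.

- For **every** finite grammar, arboreality is equivalent to completeness of the path axioms for the first-order semantics. It is also equivalent to agreement of the two semantics (Thm. 2).
- For three classes of grammars, arboreality is also equivalent to finite axiomatizability of the first-order semantics (Thm. 3). These are the reflexive grammars, the grammars whose productions are converse-free (seriality is allowed), and the grammars with no context-free production. A non-arboreal grammar in these classes admits no finite axiomatization even if all bi-relational validities are given for free.

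Two consequences are that finite axiomatizability is undecidable, and that the finite axiomatization of the one-variable fragment of intuitionistic predicate logic [1] has no analogue for two variables.

Our method has several antecedents. Refuting finite axiomatizability with structures that survive $n$ rounds of a game is standard in algebraic logic [7] and for products of three modal logics [8]. Kikot [9] proved a classical dichotomy for conditions of the form $\forall x\exists\bar y\bigwedge R$, also governed by cycles. Our Lem. 1 adapts Simpson's completeness argument for labelled deduction, and the order on our frames is patterned on the Rieger–Nishimura ladder (see [2]).

Sect. 2 defines the logics and arboreality. Sect. 3 proves completeness for arboreal grammars, and Sect. 4 proves the converse and the dichotomy. Sect. 5 gives applications, and Sect. 6 concludes.

## 2 Intuitionistic Grammar Logics with Unrestricted Productions

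Fix a finite alphabet $\Sigma=\Sigma^+\cup\Sigma^-$ of forward and backward characters, exchanged by the converse operation $x\mapsto\bar x$. Formulae are built from atoms and $\bot$ using $\lor,\land,\supset,\langle x\rangle,[x]$ for $x\in\Sigma$. We put $\neg A:=A\supset\bot$ and $\top:=\neg\bot$. For a string $s=x_1\cdots x_m$, we put $\bar s:=\bar x_m\cdots\bar x_1$, and $\langle s\rangle$ and $[s]$ are the iterated modalities.

**Definition 1 (Graph).** A *graph* is a non-empty set with relations $R_x$, $x\in\Sigma$, such that $uR_xv$ iff $vR_{\bar x}u$. An edge and its converse count as one edge. The relation $R_s$ is the composite along $s$, and $R_\varepsilon$ is the identity. An *$s$-path* is a sequence of edges witnessing $uR_sv$, possibly with repeated vertices. Subgraphs need not be induced, and $G[Y]$ is the subgraph induced on $Y$. A *pendant edge* joins an existing vertex to a fresh one. A *tree* is obtained from one vertex by adding finitely many pendant edges.

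**Definition 2 (Grammar).** A *production* is a pair $s\to t$ of strings with $s\neq\varepsilon$. It is *context-free* iff $|s|=1$. A *grammar* $T$ is a finite set of productions. A *$T$-graph* is a graph with $R_t\subseteq R_s$ for each $s\to t$ in $T$.

Seriality of $R_x$ is the production $x\bar x\to\varepsilon$.

**Definition 3 (Models).** A *bi-relational frame* is a graph $W$ with a preorder $\le$ such that, for all $x\in\Sigma$:

(F) if $w\le w'$ and $wR_xv$, then $w'R_xv'$ for some $v'\ge v$.

A *bi-relational model* adds a monotone valuation. The connectives are interpreted intuitionistically, and:

- $w\Vdash\langle x\rangle A$ iff $v\Vdash A$ for some $v$ with $wR_xv$;
- $w\Vdash[x]A$ iff $v\Vdash A$ whenever $w\le w'$ and $w'R_xv$.

We speak of a *$T$-frame* or *$T$-model* iff $W$ is a $T$-graph.

A *first-order $T$-model* is a family of $T$-graphs $D_i$, indexed by a poset, such that $D_i$ is a subgraph of $D_j$ whenever $i\le j$, together with a monotone valuation. It is evaluated as the bi-relational model on the pairs $(i,d)$, $d\in D_i$. Edges lie within each $D_i$, and $(i,d)\le(j,d)$ for $i\le j$.

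Since (F) covers converses, it amounts to conditions (F1) and (F2) of [11]. Truth persists along $\le$.

**Definition 4 (Logics).** A *logic* is a set of formulae that contains Lyon's base logic $\mathsf{IK_m}(\Sigma)$ and is closed under modus ponens, necessitation and substitution. It is *finitely axiomatizable over* a logic $\mathsf L$ iff it is generated by $\mathsf L$ and finitely many formulae. We omit $\mathsf L$ when it is the base logic. We let $\mathsf{Ax}(T)$ be the logic generated by the *path axioms*
$$(\langle t\rangle p\supset\langle s\rangle p)\land([s]p\supset[t]p)\qquad(s\to t\text{ in }T).$$
We let $\mathsf{Bi}(T)$ and $\mathsf{Fo}(T)$ be the sets of formulae valid in all bi-relational and all first-order $T$-models, respectively.

The path axioms hold in bi-relational $T$-models, so
$$\mathsf{Ax}(T)\subseteq\mathsf{Bi}(T)\subseteq\mathsf{Fo}(T).$$
By Kripke completeness, $\mathsf{Fo}(T)$ consists of the formulae whose standard translation follows intuitionistically from the frame conditions. From [11] we use strong completeness of the base logic: if $A$ is not derivable in $\mathsf{IK_m}(\Sigma)$ from a set of formulae, then some world of a bi-relational model satisfies that set and refutes $A$.

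A *$T$-step* on a graph takes a production $s\to t$ of $T$ and vertices $uR_tv$, and adds an $s$-path from $u$ to $v$ whose $|s|-1$ inner vertices are fresh. Performing all available steps, and repeating this $\omega$ times, turns $G$ into a $T$-graph $C(G)$, its *chase*. Every homomorphism from $G$ to a $T$-graph extends to $C(G)$. We write $\mathrm{cl}(G)$ for the subgraph of $C(G)$ induced on the vertices of $G$.

**Definition 5 (Arboreal Grammar).** An *instance* consists of a tree $\tau$, a production $s\to t$ of $T$, and vertices $uR_tv$ of $\mathrm{cl}(\tau)$. It is *absorbed* iff there are a tree $\tau'$ and homomorphisms
$$\iota:\tau\to\mathrm{cl}(\tau'),\qquad \kappa:\tau'\to C(\tau)$$
such that $\kappa\iota$ is the identity on $\tau$ and $\iota(u)R_s\iota(v)$ in $\mathrm{cl}(\tau')$. The grammar is *arboreal* iff every instance is absorbed.

*Example 1.* Instances of context-free productions are absorbed with $\tau'=\tau$. Instances of seriality are absorbed by adding a pendant edge. So all finite grammars treated in [11] are arboreal.

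The grammar $\{a\to aa,\ aa\to a\}$ of dense transitive relations is arboreal too. Here $\mathrm{cl}(\tau)$ is the transitive closure of $\tau$. If $uR_av$ is an edge of $\tau$, subdivide it to obtain $\tau'$. Otherwise $\tau$ already has a vertex between $u$ and $v$.

## 3 Soundness and Completeness

We first give a sufficient condition for a formula of $\mathsf{Fo}(T)$ to hold in a bi-relational model. It is used for both the positive and the negative results.

In a model, write $w\sqsubseteq w'$ iff every formula true at $w$ is true at $w'$. For maps into the model, read $\sqsubseteq$ pointwise. A map $h$ from a graph into the model is *coherent* iff for every edge $gR_xg'$ there is a $w$ with $h(g)R_xw$ and $h(g')\sqsubseteq w$. In that case $h(g')\Vdash B$ implies $h(g)\Vdash\langle x\rangle B$. Using the converse edge, $h(g)\Vdash[x]B$ also implies $h(g')\Vdash B$.

**Definition 6 (Strategy).** A *strategy* on a bi-relational model $W$ is a sequence $H_0\supseteq H_1\supseteq\cdots$ of classes of coherent maps from finite graphs to $W$. Each class is closed under renaming vertices and restricting to subgraphs. For every $h:G\to W$ in $H_{n+1}$ and $g\in G$, we require:

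- (S1) if $h(g)\le w$, then some $h':G\to W$ in $H_n$ has $h\sqsubseteq h'$ and $h'(g)=w$;
- (S2) if $h(g)R_xw$, then the extension of $h$ to a pendant edge $gR_xz$ by $z\mapsto w$ lies in $H_n$;
- (S3) if $G'$ results from $G$ by a $T$-step, then some $h':G'\to W$ in $H_n$ has $h\sqsubseteq h'$ on $G$ and $h'(g)=h(g)$.

The strategy is *$n$-total* iff $H_n$ contains every map from the one-vertex tree.

**Lemma 1.** *For each $A\in\mathsf{Fo}(T)$ there is an $n$ such that $A$ is globally true on every bi-relational model with an $n$-total strategy.*

*Proof.* Let $G$ be a finite graph and $\Gamma$ a finite set of labelled formulae $g':B$ with $g'\in G$. Write $G,\Gamma\vdash g:A$ iff there is an $n$ with the following property: for every model, every strategy on it, and every $h:G\to W$ in $H_n$, if $h(g')\Vdash B$ for all $g':B$ in $\Gamma$, then $h(g)\Vdash A$. For infinite $G,\Gamma$, we require this of some finite parts.

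The relation $\vdash$ is monotone in $G$ and $\Gamma$. It is closed under cut, modus ponens, and the natural deduction rules for $\land,\lor,\bot$, with any label in the conclusion of $\lor$- and $\bot$-elimination. Indeed, these rules hold for each $h$ separately, and we may take the largest $n$ among the premises. By coherence, an edge $gR_xg'$ lets us derive $g':B$ from $g:[x]B$, and $g:\langle x\rangle B$ from $g':B$. Four further rules hold, each raising $n$ by at most two. Here $z$ is fresh.

1. If $G,\Gamma,g:B\vdash g:B'$, then $G,\Gamma\vdash g:B\supset B'$. This uses (S1).
2. If $G+gR_xz,\ \Gamma\vdash z:B$, then $G,\Gamma\vdash g:[x]B$. This uses (S1) and then (S2).
3. If $G+g'R_xz,\ \Gamma,z:B\vdash g:A$, then $G,\Gamma,g':\langle x\rangle B\vdash g:A$. This uses (S2).
4. If $G',\Gamma\vdash g:A$, where $g\in G$ and $G'$ results from $G$ by a $T$-step, then $G,\Gamma\vdash g:A$. This uses (S3).

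Consider countable pairs $(G,\Gamma)$ with vertices from a fixed uncountable set. Call a pair *prime* iff $G$ is a $T$-graph and $\Gamma$ is closed under $\vdash$, contains no $g:\bot$, contains a disjunct of each of its disjunctions, and contains a witness along an edge of $G$ for each of its diamonds.

If $G,\Gamma\nvdash g:A$, then $(G,\Gamma)$ has a prime extension omitting $g:A$. To obtain it, fairly enumerate the tasks of adding a derivable formula, choosing a disjunct, adding a diamond witness, and performing a $T$-step. By cut, $\lor$-elimination, and rules 3 and 4, each task can be done without making $g:A$ derivable. The union works because $\vdash$ is finitary.

The prime pairs, ordered by inclusion, form a first-order $T$-model in which $p$ holds at $g$ iff $g:p\in\Gamma$. By induction, any $B$ holds at $g$ iff $g:B\in\Gamma$. The cases of $\supset$ and $[x]$ use rules 1 and 2 and a prime extension. Hence $A\in\mathsf{Fo}(T)$ implies $\{g\},\emptyset\vdash g:A$, which is the claim. ∎

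A bi-relational model is a classical first-order structure in which the truth of each formula is definable. We may therefore pass to $\omega$-saturated elementary extensions.

**Lemma 2.** *Let $W$ be an $\omega$-saturated model on which $\mathsf{Ax}(T)$ is globally true, and let $h:\tau\to W$ be a homomorphism from a tree. There are sets $Z(c)\subseteq W$, for $c\in C(\tau)$, such that:*

1. *$Z(c)=\{w: h(c)\sqsubseteq w\}$ for $c\in\tau$;*
2. *if $cR_xc'$, then every world in $Z(c)$ has an $x$-successor in $Z(c')$.*

*In particular, $h$ is coherent as a map on $\mathrm{cl}(\tau)$.*

*Proof.* By saturation, if $w\Vdash\langle s\rangle B$ for all $B$ true at $v$, then $wR_sv'$ for some $v'\sqsupseteq v$. This has two consequences.

(i) Condition (F) holds with $\sqsubseteq$ in place of $\le$.

(ii) If $s\to t$ is in $T$ and $wR_tv$, then $wR_sv'$ for some $v'\sqsupseteq v$, and $vR_{\bar s}w'$ for some $w'\sqsupseteq w$. The first part uses $\langle t\rangle B\supset\langle s\rangle B$. For the second, $w\Vdash B$ implies $w\Vdash[s]\langle\bar s\rangle B$. So $w\Vdash[t]\langle\bar s\rangle B$, and $v\Vdash\langle\bar s\rangle B$.

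Define $Z$ on $\tau$ by item 1. Then item 2 holds on $\tau$ by (i). We extend $Z$ along the chase, keeping all sets $\sqsubseteq$-upward closed.

Suppose a step for $s\to t$ adds the path $u=y_0,\dots,y_m=v$. Let $Z_i$ be the set of worlds at position $i$ on some $s$-path in $W$ from $Z(u)$ to $Z(v)$. It is upward closed, by (i) applied to both halves of such a path. Every world of $Z(u)$ has a $t$-path into $Z(v)$, and hence an $s$-path into $Z(v)$ by (ii). Thus $Z_0=Z(u)$, and symmetrically $Z_m=Z(v)$. Setting $Z(y_i):=Z_i$ gives item 2 for the new edges. ∎

**Theorem 1 (Completeness).** *If $T$ is arboreal, then $\mathsf{Ax}(T)=\mathsf{Bi}(T)=\mathsf{Fo}(T)$.*

*Proof.* Let $A\notin\mathsf{Ax}(T)$. By strong completeness of the base logic, some world satisfies $\mathsf{Ax}(T)$ and refutes $A$. Restrict its model to the worlds reachable from it by $\le$ and the $R_x$. Then $\mathsf{Ax}(T)$ is globally true, by persistence and necessitation. Pass to an $\omega$-saturated elementary extension $W$.

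Let every $H_n$ consist of the maps $hf$, where $\tau$ is a tree and $f:G\to\mathrm{cl}(\tau)$ and $h:\tau\to W$ are homomorphisms. These maps are coherent by Lem. 2. We check Def. 6.

For (S1), use (F), working outward from $f(g)$, to obtain a homomorphism $h'\ge h$ on $\tau$ with $h'(f(g))=w$. For (S2), add a pendant edge to $\tau$ at $f(g)$.

For (S3), suppose the step joins $u$ to $v$. Take $\tau',\iota,\kappa$ absorbing the instance at $f(u),f(v)$. Since $\iota$ extends to a homomorphism $C(\tau)\to C(\tau')$, it is a homomorphism $\mathrm{cl}(\tau)\to\mathrm{cl}(\tau')$. Hence $\iota f$ extends to a homomorphism $f':G'\to\mathrm{cl}(\tau')$.

Take $Z$ from Lem. 2. Put $h'(\iota f(g)):=hf(g)$. Working outward through $\tau'$, extend this to a homomorphism $h':\tau'\to W$ with $h'(c)\in Z(\kappa(c))$ for all $c$. For $c\in\tau$ we get $h'(\iota(c))\in Z(c)$, that is, $h(c)\sqsubseteq h'(\iota(c))$. So $h'f'$ is as required.

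This strategy is $n$-total for every $n$. Since $W$ refutes $A$, Lem. 1 gives $A\notin\mathsf{Fo}(T)$. ∎

## 4 Non-Finite Axiomatizability

Fix an instance $(\tau,s\to t,u,v)$ and put $L:=C(\tau)$. Let $X$ be the unravelling of $L$ from $u$. Its vertices are the finite paths in $L$ starting at $u$, and each is joined by an $x$-edge to its extensions by one $x$-edge. Let $\xi_0$ be the empty path, and let $\pi:X\to L$ send a path to its endpoint.

A graph on the vertex set of $X$ *realizes* the instance iff there is a homomorphism $f$ from $\tau$ into it such that $\pi f=\mathrm{id}$, $f(u)=\xi_0$, and $f(u)R_sf(v)$ in that graph.

**Lemma 3.** *If $\mathrm{cl}(X)$ realizes the instance, then the instance is absorbed.*

*Proof.* Only finitely many edges of $\mathrm{cl}(X)$ are involved, and they are produced by finitely many steps. So they lie in $\mathrm{cl}(\tau')$ for a finite subtree $\tau'$ of $X$. Take $\iota:=f$ and $\kappa:=\pi$. ∎

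In a first-order model, a cycle persists as we go up the order. The next frames let a cycle persist for $N-1$ steps and then break it.

**Definition 7 (Ladder).** A *ladder of height $N\ge1$* is a bi-relational $T$-frame divided into levels $0,\dots,N$, with a homomorphism $\beta$ to $L$ and a set of *marked* worlds, such that:

- (L1) Each edge lies within one level. If $w\le w'$ and $w\ne w'$, then $w'$ is on a higher level and $\beta(w)=\beta(w')$. If moreover $w$ is marked and $w'$ is on the next level, then $w'$ is marked.
- (L2) Level $0$ is $L$, all its worlds are marked, and $\beta$ is the identity on it. The marked worlds of level $N$ are the vertices of $X$, and $\beta=\pi$ on them.
- (L3) There is a chain $u=w_0\le\dots\le w_N=\xi_0$ with $w_k$ on level $k$.

Its *top* is the graph induced on the marked worlds of level $N$.

**Lemma 4.** *For each $N\ge1$ there is a formula $\Phi_N\in\mathsf{Fo}(T)$ that is refuted on every ladder of height $N$ whose top does not realize the instance.*

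*Proof.* We use atoms $p_c$ for $c\in\tau$, and $\ell_1,\dots,\ell_N,e_1,\dots,e_N,r$. Put $\ell_0:=\top$. The existence of a homomorphic image of a rooted tree, with prescribed formulae true at its vertices, is expressible with conjunctions and diamonds. So there are formulae $P,\alpha,\gamma$ saying the following of the current world.

- $P$: it is the image of $u$ in an image of $\tau$ in which each $c$ satisfies $p_c$.
- $\alpha$: the same, where in addition every vertex satisfies $\ell_N$ and $v$ satisfies $\neg r$.
- $\gamma$: it starts an $s$-path whose vertices all satisfy $\ell_N$ and whose last vertex satisfies $r$.

Let $G$ be $\tau$ with a fresh $s$-path from $u$ to $v$. Let $S$ be a finite set of strings such that every vertex of $G$ is reached from $u$ along a string in $S$. Put $\Box_SB:=\bigwedge_{q\in S}[q]B$ and $\Diamond_SB:=\bigvee_{q\in S}\langle q\rangle B$. Define
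$$
\begin{aligned}
A_N&:=\neg(\neg\alpha\land\neg\gamma),\\
A_k&:=\Box_S\big(\ell_k\supset(\ell_{k+1}\lor e_{k+1})\big)\supset\big(A_{k+1}\lor\Diamond_Se_{k+1}\big)\quad(0\le k<N),\\
\Phi_N&:=P\supset A_0 .
\end{aligned}
$$

*Validity.* Work in a first-order $T$-model. We prove the following by downward induction on $k$. If $f:G\to D_i$ is a homomorphism such that, at $i$, each $f(c)$ with $c\in\tau$ satisfies $p_c$ and all of $f(G)$ satisfies $\ell_k$, then $f(u)$ satisfies $A_k$ at $i$. Note that the hypothesis remains true at every $j\ge i$.

For $k=N$, suppose $f(u)$ satisfies $\neg\alpha\land\neg\gamma$ at some $j\ge i$. By $\neg\gamma$, the vertex $f(v)$ never satisfies $r$ from $j$ on. So it satisfies $\neg r$ at $j$, which makes $\alpha$ true at $f(u)$. This is a contradiction.

For $k<N$, suppose the antecedent of $A_k$ holds at $f(u)$ at some $j\ge i$. Then each vertex of $f(G)$ satisfies $\ell_{k+1}$ or $e_{k+1}$. If one satisfies $e_{k+1}$, then $f(u)$ satisfies $\Diamond_Se_{k+1}$. Otherwise the induction hypothesis gives $A_{k+1}$.

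Finally, a homomorphism $\tau\to D_i$ witnessing $P$ extends to $C(\tau)$, and hence to $G$. The case $k=0$ gives $\Phi_N\in\mathsf{Fo}(T)$.

*Refutation.* On a ladder, define a valuation as follows.

- $p_c$ holds at $w$ iff $\beta(w)=c$.
- $e_k$ holds exactly on the levels $\ge k$.
- $\ell_k$ holds exactly at the marked worlds of levels $k-1$ and $k$, and at all worlds of levels $>k$.
- $r$ holds exactly at the worlds $f(v)$, where $f$ is a homomorphism from $\tau$ to the top with $\pi f=\mathrm{id}$ and $f(u)=\xi_0$.

This is monotone by (L1). Worlds of level $N$ are maximal, so negation is classical there. At $w_N$, the formula $\alpha$ is false by the choice of $r$. The formula $\gamma$ is false because the top does not realize the instance. Hence $A_N$ fails at $w_N$.

Let $k<N$. A world of level $k$ satisfying $\ell_k$ is marked, so it satisfies $\ell_{k+1}$. Worlds of higher levels satisfy $e_{k+1}$. So the antecedent of $A_k$ holds at $w_k$, while $\Diamond_Se_{k+1}$ fails there. If $A_{k+1}$ fails at $w_{k+1}$, then it fails at $w_k$, and so does $A_k$. Thus $A_0$ fails at $w_0$, where $P$ holds. ∎

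**Theorem 2 (Characterization).** *For every grammar $T$, the following are equivalent:*

1. *$T$ is arboreal;*
2. *$\mathsf{Ax}(T)=\mathsf{Fo}(T)$;*
3. *$\mathsf{Bi}(T)=\mathsf{Fo}(T)$.*

*Proof.* Thm. 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose some instance is not absorbed. Take $L$ as level $0$ and $C(X)$ as level $1$. Put $\pi(\xi)\le\xi$ for $\xi\in X$, mark $L$ and $X$, and define $\beta$ on $C(X)$ by extending $\pi$. Condition (F) holds because $X$ is an unravelling. This is a ladder with top $\mathrm{cl}(X)$. By Lem. 3 and 4, $\Phi_1\in\mathsf{Fo}(T)\setminus\mathsf{Bi}(T)$. ∎

To exclude all finite axiomatizations, we need tall ladders that carry long strategies. Their levels are built from two graphs $D$ and $U$, which we now construct.

We define increasing sequences of graphs $D^i$ and $U^i$, with homomorphisms $\pi:U^i\to D^i$ and $\beta:D^i\to L$. Start with $D^0:=L$, $U^0:=X$ and $\beta:=\mathrm{id}$.

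A homomorphism $h:G\to D^i$ is *$i$-liftable* iff, for every $g\in G$ and every $\xi\in U^i$ with $\pi(\xi)=h(g)$, there is a homomorphism $\hat h:G\to U^i$ with $\pi\hat h=h$ and $\hat h(g)=\xi$. Stage $i+1$ arises by performing all of the following operations.

- **Steps.** Take an $i$-liftable $h$ from a finite graph $G$, and a $T$-step on $G$ adding an $s'$-path from $g$ to $g'$. Add a fresh $s'$-path from $h(g)$ to $h(g')$ to $D^i$. For each homomorphism $\hat h:G\to U^i$ with $\pi\hat h=h$, add to $U^i$ a fresh $s'$-path from $\hat h(g)$ to $\hat h(g')$, mapped by $\pi$ onto the former path. We can extend $\beta$ because $L$ is a $T$-graph.
- **Gluings.** For each $d\in D^i$, attach a fresh copy of $L$ to $D^i$ by identifying its vertex $\beta(d)$ with $d$. For each $\xi$ with $\pi(\xi)=d$, attach a fresh copy to $\xi$ in the same way, mapped by $\pi$ onto the former copy. On the copy, $\beta$ is the identity.

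Let $D$ and $U$ be the unions. New vertices of $U$ lie over new vertices of $D$. So $\pi^{-1}(L)=X$, and an $i$-liftable map stays liftable at later stages. Call a map *safe* iff it is $i$-liftable for some $i$.

**Lemma 5.**

1. *A safe map from a finite graph extends to a safe map over any $T$-step.*
2. *For each $d\in D$ there is a safe $\sigma_d:L\to D$ with $\beta\sigma_d=\mathrm{id}$ and $\sigma_d(\beta(d))=d$.*
3. *Precomposing a safe map with a homomorphism gives a safe map. So does extending a safe map along a pendant edge, sent to any suitable edge of $D$.*
4. *$D$ and $U$ are $T$-graphs.*

*Proof.* For item 1, use the path added for that map and step. To lift through a point over an old vertex, lift $h$ and use the path added for that lift. A point over a new vertex lies on the path added for some lift, and we use that lift. For item 2, use the copy glued at $d$ and argue in the same way.

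The first half of item 3 is immediate. It implies that each edge of $D^i$, viewed as a map from a one-edge tree, is $i$-liftable. Indeed, this holds for $i=0$, and each later edge is part of a map from item 1 or 2. The second half follows by lifting the given map and the edge one after the other, beginning with the part that contains the prescribed point.

In particular, every homomorphism from a tree to $D$ is safe. So every $t'$-path in $D$ is the image of a safe map, and every $t'$-path in $U$ is the image of a lift of one. The steps of the construction then supply the required $s'$-paths, which proves item 4. ∎

**Lemma 6.** *If $U[X]$ does not realize the instance, then $\mathsf{Fo}(T)$ is not finitely axiomatizable over $\mathsf{Bi}(T)$.*

*Proof.* For $N\ge2$, define a frame $F_N$. Level $0$ is $L$, levels $1,\dots,N-1$ are copies of $D$, and level $N$ is $U$. On $U$, put $\beta:=\beta\pi$. Mark $L$ on the levels below $N$, and $X$ on level $N$. For $w$ on level $k$ and $w'$ on level $k'$, put $w<w'$ iff one of the following holds:

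- $k'=k+1<N$, and $w,w'$ are the same vertex of $D$;
- $k'=k+1=N$, and $\pi(w')=w$;
- $k'\ge k+2$, and $\beta(w)=\beta(w')$.

All three clauses preserve $\beta$, so $<$ is transitive. Let $\le$ be its reflexive closure.

Each world $w'$ above level $0$ has a homomorphism $\sigma_{w'}$ from $L$ into its level, with $\beta\sigma_{w'}=\mathrm{id}$ and $\sigma_{w'}(\beta(w'))=w'$. Below level $N$ this is Lem. 5(2). On level $N$, lift $\sigma_{\pi(w')}$ through $w'$.

Condition (F) is clear for the first clause, and holds for the second because edges lift. For the third, if $wR_xz$, take $z':=\sigma_{w'}(\beta(z))$. Thus $F_N$ is a ladder with top $U[X]$. By Lem. 4 it refutes $\Phi_N$.

Let $H_n$ consist of the homomorphisms $h$ from a finite graph into a single level $k$ such that
$$k=N,\qquad\text{or}\qquad 0<k<N\text{ and }h\text{ is safe},\qquad\text{or}\qquad k+n<N.$$
We claim that this is a strategy under every valuation. Closure under restriction, (S2) and (S3) follow from Lem. 5, since every level is a $T$-graph. For (S1), let $h\in H_{n+1}$ map into level $k$, and let $h(g)<w$. The case $h(g)=w$ is trivial.

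- If $w$ is at least two levels higher, take $h':=\sigma_w\beta h$. It lies pointwise above $h$, and it is safe or maps into level $N$.
- If $w$ is on level $k+1<N$, take the same map on level $k+1$. Safety is retained, and so is the inequality $k+n+1<N$.
- If $w$ is on level $k+1=N$, then $k+n+1<N$ is impossible. So $h$ is safe, and we lift it through $w$.

The strategy is $n$-total for every $n<N$. By Lem. 1, any finitely many formulae of $\mathsf{Fo}(T)$ are therefore valid on $F_N$ once $N$ is large enough. So is $\mathsf{Bi}(T)$, because $F_N$ is a $T$-frame. The formulae valid on a frame form a logic, and this logic omits $\Phi_N\in\mathsf{Fo}(T)$. ∎

Lem. 6 holds for every grammar. To combine it with Lem. 3, we must check that the gluings create no unwanted edges between vertices of $X$.

**Definition 8 (Tame Grammar).** Call a character *reflexive* iff its relation is reflexive in all $T$-graphs. The grammar $T$ is *tame* iff one of the following holds:

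- (a) every character is reflexive;
- (b) every production is a seriality production or contains only forward characters;
- (c) no production is context-free.

**Theorem 3 (Dichotomy).** *Let $T$ be tame. If $T$ is arboreal, then $\mathsf{Fo}(T)$ is axiomatized by the finitely many path axioms of $T$. Otherwise $\mathsf{Fo}(T)$ is not finitely axiomatizable, even over $\mathsf{Bi}(T)$.*

*Proof.* The first claim is Thm. 1. For the second, fix an instance that is not absorbed. By Lem. 3 and 6, it suffices to show $U[X]\subseteq\mathrm{cl}(X)$. We do so except in one subcase, where we apply Lem. 6 to another instance. Recall that $U$ arises from $X$ by $T$-steps and gluings.

(a) Following the construction, define a homomorphism $U\to C(X)$ that is the identity on $X$. Steps can be followed because $C(X)$ is a $T$-graph. A copy of $L$ glued at $\zeta$ is collapsed onto the image of $\zeta$, which carries all loops.

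(c) No step adds a loop or an edge between existing vertices. So $L$ has no loops, and gluings add no edges between existing vertices either. Hence $U[X]=X$.

(b) Write $\zeta\preceq\zeta'$ iff a possibly empty path of forward edges leads from $\zeta$ to $\zeta'$. A forward step joins vertices already related by $\preceq$. A seriality step adds a pendant edge, and a gluing attaches at one vertex. So no operation changes $\preceq$ among existing vertices. Let $\Lambda$ be the set of reflexive forward characters.

*Case 1: some forward production $s'\to t'$ has $t'\in\Lambda^*$ and $s'\notin\Lambda^*$.* Use the instance of this production whose tree is a single vertex $u=v$. The relation $\preceq$ is antisymmetric on $X$, so a closed $s'$-path at $\xi_0$ in $U[X]$ would consist of loops. Applying $\pi$ gives these loops at $u$ in $C(\{u\})$. By the extension property of the chase, all characters of $s'$ are then reflexive, a contradiction. So Lem. 6 applies.

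*Case 2: there is no such production.* Then every edge on a forward cycle of $L$ has its character in $\Lambda$. We show this by induction along the chase. If a new $s'$-path lies on a forward cycle, then so does the $t'$-path that caused it. Hence $t'\in\Lambda^*$, and so $s'\in\Lambda^*$.

Let $Y$ be the set of $\zeta\in U$ with $\xi\preceq\zeta\preceq\xi'$ for some $\xi,\xi'\in X$. Membership in $Y$ is settled when a vertex is created. Following the construction, we define a homomorphism $U[Y]\to C(X)$ that is the identity on $X$.

- The vertex added by a seriality step is not in $Y$.
- A copy of $L$ glued at $\zeta$ contributes to $U[Y]$ only if $\zeta\in Y$, and then only the strongly connected component of $\zeta$ in that copy. Its edges have characters in $\Lambda$, so we collapse it onto the image of $\zeta$.
- Suppose a forward step from $\zeta$ to $\zeta'$ contributes to $U[Y]$. Then $\xi\preceq\zeta$ and $\zeta'\preceq\xi'$ for some $\xi,\xi'\in X$. So the path that caused the step lies in $U[Y]$, and the step can be followed in $C(X)$.

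Since $X\subseteq Y$, we obtain $U[X]\subseteq\mathrm{cl}(X)$. ∎

## 5 Applications

A grammar with one production is either context-free or of type (c), so the dichotomy holds for all such grammars. Type (c) has a simple necessary condition.

**Corollary 1.** *Suppose $T$ has no context-free production and contains a production $s\to t$ with $s\ne t$ in the free group on $\Sigma^+$, reading $\bar a$ as $a^{-1}$. Then $\mathsf{Fo}(T)$ is not finitely axiomatizable.*

*Proof.* Let $\tau$ be a $t$-path with distinct vertices. Since $\mathrm{cl}(\tau')=\tau'$ for every tree $\tau'$, absorption would give an $s$-path and a $t$-path with the same endpoints in a tree. Such paths have equal labels in the free group. ∎

This covers density $aa\to a$, confluence $a\bar a\to\bar aa$, commutation $ba\to ab$, and any combination of them. By contrast, Example 1 and Thm. 1 show that the path axioms are complete for dense transitive relations.

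In general, no effective test can replace arboreality. Our reduction follows the usual pattern for undecidable properties of calculi (see [2]).

**Theorem 4 (Undecidability).** *Given an alphabet and a grammar $T$ containing only forward characters, it is undecidable whether $\mathsf{Fo}(T)$ is finitely axiomatizable. The same holds for each condition in Thm. 2.*

*Proof.* The following problem is undecidable [14]: given a finite rewriting system over an alphabet $\Delta$, whose rules have non-empty sides, and non-empty strings $m,m'$, does $m$ rewrite to $m'$?

Put $\Sigma^+:=\Delta\cup\{\lhd,\rhd\}$. Let $T$ contain $s\to t$ for each rule rewriting $t$ to $s$, together with
$$\lhd m\rhd\to\varepsilon,\qquad x\to\lhd m'\rhd,\qquad z\to\lhd m'\rhd xy\qquad(x,y,z\in\Sigma^+).$$

If $m$ rewrites to $m'$, then $R_{\lhd m'\rhd}$ is reflexive in every $T$-graph. So the $T$-graphs are exactly the graphs whose forward relations all equal one preorder. This class is defined by a context-free grammar, so $\mathsf{Fo}(T)$ is finitely axiomatizable by Thm. 1.

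Suppose $m$ does not rewrite to $m'$. Let $\Rightarrow$ replace a factor $t$ by $s$, for $s\to t$ in $T$. By induction, every string derivable from $\varepsilon$ is well bracketed and has no letter of $\Delta$ outside brackets. Moreover, the text directly inside each pair of brackets is obtainable from $m$ by the original rules. In particular, the factor $\lhd m'\rhd$ never occurs, and $\lhd$ is not derivable from $\varepsilon$.

Form a graph on the strings over $\Sigma^+$ by putting $qR_xq'$ iff $q'\Rightarrow^*qx$, for $x\in\Sigma^+$. For non-empty $s$ we have $qR_sq'$ iff $q'\Rightarrow^*qs$, so this is a $T$-graph. It has no $\lhd$-loop at $\varepsilon$. Thus $\lhd$ is not reflexive, and $\lhd m\rhd\to\varepsilon$ falls under Case 1 in the proof of Thm. 3. So $\mathsf{Fo}(T)$ is not finitely axiomatizable.

The last claim follows because $T$ is tame. ∎

Our final application concerns predicate logic. Let $\Sigma^+=\{a,b\}$. Translate each atom $p$ as its own binary predicate $P(\mathsf x,\mathsf y)$, and translate $[a],\langle a\rangle,[b],\langle b\rangle$ as $\forall\mathsf x,\exists\mathsf x,\forall\mathsf y,\exists\mathsf y$. The *two-variable substitution-free fragment* is the set of formulae in these four modalities whose translations are intuitionistically provable.

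Its classical analogue is the finitely axiomatizable logic $\mathsf{S5}\times\mathsf{S5}$ (see [6]). Its one-variable analogue is the finitely axiomatizable logic $\mathsf{MIPC}$ [1]. Intuitionistic two-variable logic is known to be undecidable [10], but this does not preclude a finite axiomatization.

**Theorem 5.** *The two-variable substitution-free fragment of intuitionistic predicate logic cannot be axiomatized by finitely many axioms with modus ponens, necessitation and substitution.*

*Proof.* Let $T$ consist of $ba\to ab$ and the productions $x\to\varepsilon$, $x\to\bar x$, $x\to xx$ for $x\in\{a,b\}$. Its graphs are the pairs of commuting equivalence relations. Backward modalities are equivalent to forward ones, by finitely many axioms. So it suffices to identify the fragment with $\mathsf{Fo}(T)$ and to show that $T$, which is of type (a), is not arboreal.

*Identification.* A product $I\times J$ is a $T$-graph, where $R_a$ relates pairs with the same second coordinate and $R_b$ relates pairs with the same first coordinate. Squaring the domains of a predicate Kripke model therefore gives a first-order $T$-model with the same truths.

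Conversely, take a first-order $T$-model refuting a formula at $(i_0,d_0)$. Unravel its index poset into the finite ascending sequences from $i_0$. Along this order we choose increasing sets $I_j$ and increasing homomorphisms $\mu_j:I_j\times I_j\to D_j$, starting from a one-element set whose square is sent to $d_0$. We require that every $a$-neighbour of $\mu_j(e,e')$ has the form $\mu_j(e'',e')$, and symmetrically for $b$.

This can be arranged as follows. Suppose $\mu(e,e')R_az$, and add a new element $n$. For each old $o$, use commutation to choose $\mu(n,o)$ with $\mu(e,o)\,R_a\,\mu(n,o)\,R_b\,z$, taking $\mu(n,e'):=z$. Then put $\mu(o,n):=\mu(o,e')$ for all $o$, including $n$. The result is still a homomorphism. Iterate this and the symmetric operation until the requirement holds.

Pulling the valuation back along the $\mu_j$ gives a predicate Kripke model. By induction, the translation of $B$ holds of $(e,e')$ at $j$ iff $B$ holds at $\mu_j(e,e')$. So the translation of the refuted formula is not provable.

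*Non-arboreality.* Let $\tau$ be the path $uR_acR_bv$, and suppose $\tau',\iota,\kappa$ absorb this instance of $ba\to ab$. Let $\approx_a$ and $\approx_b$ be the equivalences generated by the $a$-edges and the $b$-edges of $\tau'$. The natural homomorphism from $\tau'$ to the $T$-graph $(\tau'/{\approx_b})\times(\tau'/{\approx_a})$ extends to $C(\tau')$. Hence $R_a\subseteq{\approx_a}$ and $R_b\subseteq{\approx_b}$ in $\mathrm{cl}(\tau')$.

The map $\iota$ is injective, since $\kappa\iota=\mathrm{id}$. So the simple path from $\iota(u)$ to $\iota(v)$ in $\tau'$ consists of a non-empty block of $a$-edges followed by a non-empty block of $b$-edges, ignoring directions. But $\iota(u)R_{ba}\iota(v)$ says that all its $b$-edges precede its $a$-edges. This is a contradiction, and Thm. 3 applies. ∎

## 6 Conclusion

We have determined, for all finite grammars, when the path axioms capture the first-order semantics and when the two semantics agree. Both happen exactly for arboreal grammars, a class that properly extends the context-free ones. For tame grammars, no other finite set of axioms can succeed where the path axioms fail.

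We have not shown that finite axiomatizability implies arboreality for grammars that are not tame. Lem. 6 still applies to them, but its gluings may create edges that absorb the offending instance, so another construction seems to be needed. We also leave open which non-arboreal grammars have a finitely axiomatizable bi-relational logic, and how the classification changes when converse modalities are removed from the language.
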